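\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{a4wide}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand\ZZ{\mathbb{Z}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfx}{\mathsf{x}}
\newcommand{\sfy}{\mathsf{y}}
\newcommand\eps{\varepsilon}
\newcommand{\cdott}{{\,\cdot\,}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ton}{\,\underset{n\to\infty}{\longrightarrow}\,}
\newcommand{\tonw}{\,\underset{n\to\infty}{\overset{\text{\rm w}}{\longrightarrow}}\,}

\begin{document}
\centerline{\large A short proof of the Gibbs conditioning principle}
\vspace{2mm}
\centerline{\large of Cator and Ferrari}
\vspace{3mm}
\centerline{Claude. Autonomous unpublished manuscript}

\paragraph{Abstract}
Take independent random variables $X_1,X_2,\dots$ with log-concave, possibly different, laws on the nonnegative integers, and let $S_n$ be their partial sums. Tilt each law by the factor $(\lambda^*)^x$, where $\lambda^*>0$ is smaller than the infimum of the radii of convergence of the generating functions, and let $R^*_n$ be the mean of the $n$th tilted sum. Assume that the centered exponential moments of the tilted sums diverge at every small nonzero exponent. Cator and Ferrari proved that the sequence conditioned on $S_n=\lfloor R^*_n\rfloor$ then converges weakly to the tilted sequence, and that the same is true given $S_n>R^*_n$ if $\lambda^*>1$, and given $S_n<R^*_n$ if $\lambda^*<1$. We obtain the three limits, under the same hypotheses, from one elementary argument. Comparison with a geometric series shows that consecutive probabilities of the tilted sums are asymptotically equal near the mean, and dominated convergence finishes the proof. Efron's theorem, stochastic orders, couplings and local limit theorems are not needed.

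\section{Introduction}
\label{sec1}

Let $\sfX=(X_1,X_2,\dots)$ have independent coordinates with log-concave laws $\nu_1,\nu_2,\dots$ on $\ZZ_+=\{0,1,2,\dots\}$, and put $S_n=X_1+\dots+X_n$. Fix $\lambda^*>0$ below the infimum of the radii of convergence of the generating functions of the $\nu_i$. Let $\sfX^*$ have independent coordinates with laws proportional to $(\lambda^*)^x\nu_i(x)$, let $S^*_n$ be its partial sums, and put $R^*_n=E(S^*_n)$. Assume that $E\,e^{\pm\eps(S^*_n-R^*_n)}\to\infty$ for all small $\eps>0$. The theorem of Cator and Ferrari \cite{CF}, Theorem \ref{thm1} below, asserts that for $\lambda^*>1$ the law of $\sfX$ given $S_n>R^*_n$ converges weakly to the law of $\sfX^*$. It also covers the event $S_n<R^*_n$ for $\lambda^*<1$, and the event $S_n=\lfloor R^*_n\rfloor$. The purpose of this note is to give a simpler proof of the whole statement.

For identically distributed variables, conditional limits of this type are classical; see Vasicek \cite{Vas}, Van Campenhout and Cover \cite{VCC}, Csisz\'ar \cite{Csi} and Diaconis and Freedman \cite{DF}. Rabenoro \cite{Rab} allows different laws and works with Edgeworth expansions of densities.

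The only earlier proof of Theorem \ref{thm1} that we know is the one in \cite{CF}. It rests on the theorem of Efron \cite{Efr} that the law of $(X_1,\dots,X_n)$ given $S_n=k$ increases stochastically with $k$, which is derived there by coupling particle systems, following Liggett \cite{Lig}. A second coupling, of birth and death processes, orders the conditioned sums in the tilting parameter. These two orders and a Chernoff bound trap the conditioned law between tilted laws with parameters on either side of $\lambda^*$, and the parameters are then sent to $\lambda^*$.

We use the single tilt $\lambda^*$ and compute the conditional probabilities directly. Two facts are needed. Proposition \ref{prop-sum} is the classical statement that independent sums preserve log-concavity; it follows from one algebraic identity, which we include. Lemma \ref{lem-ratio} says that a sequence of log-concave laws whose exponential moments diverge at all small nonzero exponents becomes flat on every bounded set. The reason is that a drop by a factor $e^{-2\eps}$ at one site would be repeated at all later sites, and the exponential moment of order $\eps$ would stay bounded. For comparison, the usual inductive proof of Efron's theorem already uses the first of these facts.

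Reducing a conditional limit to ratios of point probabilities of a sum is a standard step, see \cite{VCC,DF} and Arratia and Tavar\'e \cite{AT}. Writing a tail probability as a geometrically weighted sum of tilted probabilities is also standard, see Bahadur and Ranga Rao \cite{BR}. The ratios are usually estimated with a local limit theorem. For sums of Bernoulli variables, Pitman \cite{Pit} gives bounds on ratios of consecutive probabilities in terms of the tilting parameter, and this is the closest precedent for Lemma \ref{lem-ratio} that we know. Our contribution is the observation that the hypothesis of \cite{CF} yields in a few lines both the limit of the ratios and the bound needed to sum them.

Section \ref{sec2} contains the definitions and the statement of the theorem. Section \ref{sec3} proves the ratio limit and deduces the theorem. Section \ref{sec4} proves Proposition \ref{prop-sum}. It ends with a complement which is not used in the proof: for log-concave laws, the hypothesis of \cite{CF} is equivalent to $\Var(S^*_n)\to\infty$.

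\section{Gibbs conditioning principle}
\label{sec2}

We keep the setting of \cite{CF}. Let $\sfX=(X_1,X_2,\dots)$ be independent random variables with laws $\nu_1,\nu_2,\dots$ on $\ZZ_+$, and put
\begin{align*}
  Z^\lambda_i:=\sum_{x\ge0}\lambda^x\nu_i(x),\qquad
  \lambda^{\max}:=\sup\{\lambda>0: Z^\lambda_i<\infty\text{ for all }i\}.
\end{align*}
Fix $\lambda^*\in(0,\lambda^{\max})$. Since no other tilt will appear, we write $\sfX^*=(X^*_1,X^*_2,\dots)$ for the sequence called $\sfX^{\lambda^*}$ in \cite{CF}. Its coordinates are independent, and
\begin{align*}
  P(X^*_i=x)=\frac{(\lambda^*)^x\,\nu_i(x)}{Z_i^{\lambda^*}}.
\end{align*}
The vectors of the first $n$ coordinates are $\sfX_n$ and $\sfX^*_n$, their sums are $S_n$ and $S^*_n$, and $R^*_n:=E(S^*_n)$. The sum of the coordinates of a vector $\sfx\in\ZZ_+^n$ is written $|\sfx|$.

Put $t^*:=\log\lambda^*$, $\eps_0:=\log\lambda^{\max}-t^*\in(0,\infty]$ and $M_n(t):=\log E\,e^{tS_n}$. The hypothesis of \cite{CF} is that, for both choices of sign,
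\begin{align}
  \label{cond}
  M_n(t^*\pm\eps)-M_n(t^*)\mp\eps M_n'(t^*)\ton+\infty,\qquad 0<\eps<\eps_0.
\end{align}
We have $M_n'(t^*)=R^*_n$ and $\log E\,e^{\pm\eps S^*_n}=M_n(t^*\pm\eps)-M_n(t^*)$. Hence \eqref{cond} is the same as
\begin{align}
  \label{cond2}
  E\,e^{\pm\eps(S^*_n-R^*_n)}\ton+\infty,\qquad 0<\eps<\eps_0.
\end{align}

A probability $p$ on $\ZZ$ is \emph{log-concave} if its support is an interval of integers and the ratio $p(j+1)/p(j)$ is nonincreasing as $j$ runs through the support. This property is preserved by translation, reflection and tilting. In \cite{CF} the support of $\nu_i$ is also required to contain $0$, which we will not need.

\begin{Theorem}[Gibbs conditioning principle, Cator and Ferrari \cite{CF}]
  \label{thm1}
  Suppose that every $\nu_i$ is log-concave, that $0<\lambda^*<\lambda^{\max}$, and that \eqref{cond} holds. Then
  \begin{alignat}{2}
    P(\sfX\in\cdott\,|\,S_n>R^*_n)&\tonw P(\sfX^*\in\cdott),&\qquad&\text{if }\lambda^*>1,\label{lim1}\\
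    P(\sfX\in\cdott\,|\,S_n<R^*_n)&\tonw P(\sfX^*\in\cdott),&&\text{if }\lambda^*<1,\label{lim2}\\
    P(\sfX\in\cdott\,|\,S_n=\lfloor R^*_n\rfloor)&\tonw P(\sfX^*\in\cdott),&&\text{in all cases}.\label{lim3}
  \end{alignat}
  The arrows denote weak convergence, that is, convergence of the law of the first $\ell$ coordinates for every $\ell\ge1$.
\end{Theorem}

The proof, given in Section \ref{sec3}, also shows that the conditioning events have positive probability for large $n$.

\section{Ratios of tilted probabilities}
\label{sec3}

\paragraph{Log-concavity}
Let $p$ be log-concave and $p(j)>0$. Multiplying consecutive ratios, we see that on each side of $j$ the sequence $p$ lies below a geometric sequence:
\begin{align}
  \label{geom}
  p(j\pm m)\le p(j)\Bigl(\frac{p(j\pm1)}{p(j)}\Bigr)^m,\qquad m\ge1.
\end{align}
The next classical fact, proven in Section \ref{sec41}, allows us to apply this bound to sums.

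\begin{Proposition}[Log-concavity of sums]
  \label{prop-sum}
  The convolution of two log-concave probabilities on $\ZZ$ is log-concave.
\end{Proposition}

\paragraph{Convergence of ratios}
The following lemma takes the place of a local limit theorem.

\begin{Lemma}[Ratio limit]
  \label{lem-ratio}
  Let $W_n$ be integer random variables with log-concave laws $p_n$. Assume that $E\,e^{\eps W_n}\to\infty$ and $E\,e^{-\eps W_n}\to\infty$ for all small $\eps>0$. Then $p_n(0)>0$ for large $n$, and the ratios $r_n(j):=p_n(j)/p_n(0)$ satisfy
  \begin{itemize}
  \item[\rm(a)] $r_n(j)\to1$ for every $j\in\ZZ$;
  \item[\rm(b)] for every $\eps>0$ there is $n_0$ such that $r_n(j)\le e^{\eps|j|}$ for all $n\ge n_0$ and $j\in\ZZ$.
  \end{itemize}
\end{Lemma}

\begin{proof}
  Fix $j\in\ZZ$ and a small $\eps>0$. For large $n$ both moments $E\,e^{\pm\eps(W_n-j)}$ exceed $1$, so the support of $p_n$ has points on both sides of $j$. Since the support is an interval, $p_n(j)>0$.

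  If $p_n(j+1)/p_n(j)\le e^{-2\eps}$, then \eqref{geom} gives $p_n(j+m)\le e^{-2\eps m}$ for all $m\ge1$, and so
  \begin{align*}
    E\,e^{\eps(W_n-j)}\le P(W_n\le j)+\sum_{m\ge1}e^{\eps m}e^{-2\eps m}\le\frac1{1-e^{-\eps}}.
  \end{align*}
  By hypothesis this happens for only finitely many $n$. As $\eps$ is arbitrarily small, we get $\liminf_n p_n(j+1)/p_n(j)\ge1$. The same conclusion for $-W_n$ at the site $-j-1$ reads $\liminf_n p_n(j)/p_n(j+1)\ge1$. Thus $p_n(j+1)/p_n(j)\to1$ for every $j$, which gives (a).

  In particular, for every $\eps>0$ we have $r_n(\pm1)\le e^\eps$ for large $n$. Then \eqref{geom} at the site $0$ gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
  Each of the three conditioning events has the form $\{S_n-k_n\in J\}$, with
  \begin{alignat*}{3}
    k_n&=\lfloor R^*_n\rfloor,&\qquad J&=\{1,2,\dots\}&\qquad&\text{in \eqref{lim1}},\\
    k_n&=\lceil R^*_n\rceil,& J&=\{-1,-2,\dots\}&&\text{in \eqref{lim2}},\\
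    k_n&=\lfloor R^*_n\rfloor,& J&=\{0\}&&\text{in \eqref{lim3}}.
  \end{alignat*}
  Fix $\ell\ge1$. For $n>\ell$ let $p_n$ be the law of
  \begin{align*}
    W_n:=X^*_{\ell+1}+\dots+X^*_n-k_n,
  \end{align*}
  which is log-concave by Proposition \ref{prop-sum}. Independence, the bound $|k_n-R^*_n|\le1$ and \eqref{cond2} give
  \begin{align*}
    E\,e^{\pm\eps W_n}\ge e^{-\eps}\,\frac{E\,e^{\pm\eps(S^*_n-R^*_n)}}{E\,e^{\pm\eps S^*_\ell}}\ton\infty,\qquad 0<\eps<\eps_0,
  \end{align*}
  so Lemma \ref{lem-ratio} applies to $W_n$.

  By the definition of the tilt, $P(\sfX_n=\sfy)=e^{M_n(t^*)-t^*|\sfy|}\,P(\sfX^*_n=\sfy)$ for $\sfy\in\ZZ_+^n$. Summing over the vectors $\sfy$ that begin with $\sfx\in\ZZ_+^\ell$ and have $|\sfy|=k_n+j$, we get
  \begin{align*}
    P(\sfX_\ell=\sfx,\ S_n-k_n=j)=e^{M_n(t^*)-t^*(k_n+j)}\,P(\sfX^*_\ell=\sfx)\,p_n(j-|\sfx|).
  \end{align*}
  For large $n$ the constant $C_n:=e^{M_n(t^*)-t^*k_n}\,p_n(0)$ is positive, and for every $A\subset\ZZ_+^\ell$,
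  \begin{align}
    \frac{P(\sfX_\ell\in A,\ S_n-k_n\in J)}{C_n}
    &=\sum_{\sfx\in A}\sum_{j\in J}P(\sfX^*_\ell=\sfx)\,e^{-t^*j}\,r_n(j-|\sfx|)\nonumber\\
    &\ton P(\sfX^*_\ell\in A)\sum_{j\in J}e^{-t^*j}.\label{main}
  \end{align}
  The limit follows from (a) and dominated convergence. Indeed, by (b) we have $r_n(j-|\sfx|)\le e^{\eps|\sfx|+\eps|j|}$ for $n\ge n_0$, and the dominating series has sum at most
  \begin{align*}
    E\,e^{\eps S^*_\ell}\ \sum_{j\in J}e^{-t^*j+\eps|j|}.
  \end{align*}
  This is finite for small $\eps>0$, because $t^*>0$ in \eqref{lim1}, $t^*<0$ in \eqref{lim2}, and $J=\{0\}$ in \eqref{lim3}.

  For $A=\ZZ_+^\ell$, the limit \eqref{main} says that $P(S_n-k_n\in J)/C_n\to\sum_{j\in J}e^{-t^*j}\in(0,\infty)$. Dividing \eqref{main} by this, we conclude that $P(\sfX_\ell\in A\,|\,S_n-k_n\in J)\to P(\sfX^*_\ell\in A)$.
\end{proof}

\section{Log-concave measures}
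\label{sec4}

\subsection{Log-concavity of sums}
\label{sec41}

Proposition \ref{prop-sum} is often attributed to Hoggar \cite{Hog}; see also Johnson and Goldschmidt \cite{JG}. We reproduce the standard proof by the Cauchy--Binet formula, as in Karlin \cite{Kar} and Stanley \cite{Sta}, with the formula written out.

\begin{proof}[Proof of Proposition \ref{prop-sum}]
  Let $a$ and $b$ be log-concave probabilities, and put $c(k):=\sum_i a(i)\,b(k-i)$. The support of $c$ is the sum of two integer intervals, hence an interval. It remains to show that $c(k)^2\ge c(k-1)\,c(k+1)$. Expanding the product below into four absolutely convergent sums, we find
  \begin{multline*}
    \sum_{i,j\in\ZZ}\bigl[a(i)\,a(j-1)-a(i-1)\,a(j)\bigr]
    \bigl[b(k+1-j)\,b(k-i)-b(k-j)\,b(k+1-i)\bigr]\\
    =2c(k)^2-2c(k-1)\,c(k+1).
  \end{multline*}
  For $i\le j$ the first bracket is nonnegative: either $a(i-1)\,a(j)=0$, or all four sites are in the support and $a(i)/a(i-1)\ge a(j)/a(j-1)$. The second bracket is the same expression for $b$ at the pair $k+1-j\le k+1-i$, so it is nonnegative too. Both brackets change sign when $i$ and $j$ are exchanged. Hence every term of the sum is nonnegative.
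\end{proof}

This completes the proof of Theorem \ref{thm1}.

\subsection{Divergence of the variance}
\label{sec42}

Cator and Ferrari \cite[Section 2]{CF} remark that divergence of $\Var(S^*_n)$ might not suffice for \eqref{cond}. For log-concave laws the two conditions agree. To see this we use a bound of Bobkov, Marsiglietti and Melbourne \cite[Theorem 1.1]{BMM}: every integer random variable $Y$ with a log-concave law satisfies
\begin{align}
  \label{bmm}
  \max_k P(Y=k)\le\frac{2}{\sqrt{1+4\Var(Y)}}.
\end{align}

\begin{Proposition}[Variance condition]
  \label{prop-var}
  Suppose that every $\nu_i$ is log-concave and that $0<\lambda^*<\lambda^{\max}$. Then \eqref{cond} holds if and only if $\Var(S^*_n)\to\infty$.
\end{Proposition}

\begin{proof}
  Put $D_n:=S^*_n-R^*_n$, and let $p_n$ be the law of $S^*_n-\lfloor R^*_n\rfloor$, which is log-concave by Proposition \ref{prop-sum}.

  Under \eqref{cond}, Lemma \ref{lem-ratio} applies to $p_n$. By (a) and Fatou's lemma, $1/p_n(0)=\sum_j r_n(j)\to\infty$, so $p_n(j)\to0$ for every $j$. Hence $|D_n|\to\infty$ in probability, and $\Var(S^*_n)=E(D_n^2)\to\infty$.

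  Conversely, if $\Var(S^*_n)\to\infty$, then $|D_n|\to\infty$ in probability by \eqref{bmm}. Since $D_n$ has mean zero, its positive and negative parts $D_n^\pm$ have the same mean. Therefore, for every $\eps>0$,
  \begin{align*}
    E\,e^{\pm\eps D_n}\ge\eps\,E(D_n^\pm)=\frac\eps2\,E|D_n|\ton\infty,
  \end{align*}
  which gives \eqref{cond2}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AT}
R.~Arratia and S.~Tavar\'e.
Independent process approximations for random combinatorial structures.
\emph{Adv. Math.}, 104:90--154, 1994.

\bibitem{BR}
R.~R. Bahadur and R.~Ranga Rao.
On deviations of the sample mean.
\emph{Ann. Math. Statist.}, 31:1015--1027, 1960.

\bibitem{BMM}
S.~G. Bobkov, A.~Marsiglietti, and J.~Melbourne.
Concentration functions and entropy bounds for discrete log-concave distributions.
\emph{Combin. Probab. Comput.}, 31:54--72, 2022. arXiv:2007.11030.

\bibitem{CF}
E.~Cator and P.~A. Ferrari.
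Gibbs conditioning principle for log-concave independent random variables.
\emph{Markov Process. Related Fields}, 32:63--77, 2026. arXiv:2512.24910.

\bibitem{Csi}
I.~Csisz\'ar.
Sanov property, generalized $I$-projection and a conditional limit theorem.
\emph{Ann. Probab.}, 12:768--793, 1984.

\bibitem{DF}
P.~Diaconis and D.~A. Freedman.
Conditional limit theorems for exponential families and finite versions of de Finetti's theorem.
\emph{J. Theoret. Probab.}, 1:381--410, 1988.

\bibitem{Efr}
B.~Efron.
Increasing properties of P\'olya frequency functions.
\emph{Ann. Math. Statist.}, 36:272--279, 1965.

\bibitem{Hog}
S.~G. Hoggar.
Chromatic polynomials and logarithmic concavity.
\emph{J. Combin. Theory Ser. B}, 16:248--254, 1974.

\bibitem{JG}
O.~Johnson and C.~Goldschmidt.
Preservation of log-concavity on summation.
\emph{ESAIM Probab. Stat.}, 10:206--215, 2006. arXiv:math/0502548.

\bibitem{Kar}
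S.~Karlin.
\emph{Total Positivity, Vol. I}.
Stanford University Press, 1968.

\bibitem{Lig}
T.~M. Liggett.
Monotonicity of conditional distributions and growth models on trees.
\emph{Ann. Probab.}, 28:1645--1665, 2000.

\bibitem{Pit}
J.~Pitman.
Probabilistic bounds on the coefficients of polynomials with only real zeros.
\emph{J. Combin. Theory Ser. A}, 77:279--303, 1997.

\bibitem{Rab}
D.~Rabenoro.
Asymptotic distribution of independent random vectors given their sum.
arXiv:1711.09994, 2017.

\bibitem{Sta}
R.~P. Stanley.
Log-concave and unimodal sequences in algebra, combinatorics, and geometry.
\emph{Ann. New York Acad. Sci.}, 576:500--535, 1989.

\bibitem{VCC}
J.~M. Van Campenhout and T.~M. Cover.
Maximum entropy and conditional probability.
\emph{IEEE Trans. Inform. Theory}, 27:483--489, 1981.

\bibitem{Vas}
O.~A. Vasicek.
A conditional law of large numbers.
\emph{Ann. Probab.}, 8:142--147, 1980.

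\end{thebibliography}

\end{document}
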